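# From Equilibrium Skewness to Relative Entropy in Decentralized Non-Convex Optimization over Digraphs: Metric, Lower Bound, and Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the dependence on the equilibrium skewness $\kappa_\pi$ can be reduced in smooth non-convex decentralized optimization with a static column-stochastic mixing matrix. Liang, Huang, Xin, and Yuan showed that each optimization step costs about $(1+\ln\kappa_\pi)/(1-\beta_\pi)$ communication rounds in the worst case, where $1-\beta_\pi>0$ is the spectral gap. We show that $\ln\kappa_\pi$ can be replaced by the relative entropy $H_\pi\le\ln\kappa_\pi$ of the uniform distribution with respect to the equilibrium vector $\pi$. A normalized and clipped variant of Push-DIGing spends $O((1+H_\pi)/(1-\beta_\pi))$ rounds per step on mixing, with $\ln n$ added to $H_\pi$ when gradients are noisy. The skewness enters only through a single warm-up phase. We also prove a lower bound for linear-spanning algorithms for every prescribed $\pi$ whose sorted entries have consecutive ratios at most $\beta_\pi^{-2}$, provided $\beta_\pi\ge1/2$ and $n\ge16/(1-\beta_\pi)$. It matches the upper bound within a factor $O(\ln n)$. For exact gradients, the bounds match up to constants on a family of networks that share their size, spectral gap, and skewness, but whose optimal costs per step differ by a factor of order $\ln\kappa_\pi$. This family also shows that no Rényi divergence of another order can take the place of $H_\pi$.

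## 1 Introduction

We consider $n$ nodes that cooperate to solve

$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi_i\sim\mathcal D_i}[F(x;\xi_i)].\tag{1}$$

Each $f_i$ is $L$-smooth, may be non-convex, and is available only to node $i$, through stochastic gradients of variance at most $\sigma^2$. The initial optimality gap is at most $\Delta$. The nodes communicate over a static digraph through a column-stochastic matrix $W$ with equilibrium vector $\pi$, so that $W\pi=\pi$ and $\mathbf 1^\top\pi=1$. We ask how many rounds they need to find an $\epsilon$-stationary point, meaning a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$.

### 1.1 The worst case for a given skewness is known

Liang, Huang, Xin, and Yuan [1] describe $W$ by the generalized spectral gap $1-\beta_\pi$ of [2] and by the equilibrium skewness $\kappa_\pi$. We write

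$$\beta_\pi:=\|W-\pi\mathbf 1^\top\|_\pi,\qquad \chi:=\frac1{1-\beta_\pi},\qquad \kappa_\pi:=\frac{\max_i\pi_i}{\min_i\pi_i}.$$

They construct networks on which every linear-spanning algorithm needs

$$\Omega\left(\frac{L\Delta\sigma^2}{n\epsilon^4}+\chi(1+\ln\kappa_\pi)\frac{L\Delta}{\epsilon^2}\right)\tag{2}$$

rounds. Their MG-Push-DIGing method attains this bound up to a factor $\ln n$ by gossiping $\Theta(\chi\ln(n\kappa_\pi))$ times in every step. Hence (2) is nearly the best bound that can be stated in terms of $\beta_\pi$ and $\kappa_\pi$ alone.

### 1.2 The influence of a general equilibrium vector remains unclear

The lower bound (2) is proved only when the entries of $\pi$ form a geometric sequence. In that case a constant fraction of the nodes have very small weight. The skewness, however, is determined by just two nodes, and one node of weight $e^{-n}$ already makes $\ln\kappa_\pi$ of order $n$. MG-Push-DIGing waits for that node in every step, although it holds only a $1/n$ share of the objective. This raises three questions.

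- Which property of $\pi$ determines the cost of an optimization step?
- What lower bound holds when the whole vector $\pi$ is prescribed?
- Can a gossip algorithm avoid waiting for the lightest nodes and still solve (1) to any accuracy?

### 1.3 Main results

All statements below use the assumptions of Sec. 3.1, which include a mild bound on the initial local gradients.

**1.3.1 Equilibrium divergence.** We propose the metric

$$H_\pi:=\frac1n\sum_{i=1}^n\ln\frac1{n\pi_i}\in[0,\ln\kappa_\pi].\tag{3}$$

This is the relative entropy of the uniform distribution with respect to $\pi$. Whereas $\kappa_\pi$ is the ratio of the largest weight to the smallest, $e^{H_\pi}$ is the ratio of the arithmetic mean of the weights to their geometric mean. We also use a weak version $H_\pi^*$, defined in Sec. 2. The quantities $1+H_\pi$ and $1+H_\pi^*$ agree within a factor $O(1+\ln\min\{n,1+\ln\kappa_\pi\})$.

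**1.3.2 Lower bound.** Fix $\beta\in[1/2,1)$ and $n\ge16/(1-\beta)$. Let $\pi$ be any positive probability vector whose sorted entries have consecutive ratios at most $\beta^{-2}$. Theorem 1 gives a matrix with this equilibrium vector and with $\beta_\pi=\beta$ on which every linear-spanning algorithm needs

$$\Omega\left(\frac{L\Delta\sigma^2}{n\epsilon^4}+\chi(1+H_\pi^*)\frac{L\Delta}{\epsilon^2}+\chi\ln\frac{n\kappa_\pi}{\chi}\right)\tag{4}$$

rounds, provided $\epsilon^2$ is at most a small constant times $L\Delta$. For geometric $\pi$, this recovers (2).

**1.3.3 Algorithm and tightness.** For every $W$ with $\beta_\pi<1$ and every $\epsilon^2\le L\Delta$, the NC-Push-DIGing method of Sec. 4 needs

$$O\left(\frac{L\Delta\sigma^2}{n\epsilon^4}+\chi\Lambda\frac{L\Delta}{\epsilon^2}+\chi\ln(n\kappa_\pi)\right),\qquad \Lambda:=\begin{cases}1+H_\pi,&\sigma=0,\\ 1+H_\pi+\ln n,&\sigma>0,\end{cases}\tag{5}$$

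rounds. Thus $\ln\kappa_\pi$ no longer multiplies $L\Delta/\epsilon^2$. Whenever (4) applies, the two bounds agree within a factor $O(\ln n)$. For $\sigma=0$, they agree up to constants on the family in Sec. 5. Table 1 compares the results.

**Table 1.** Network-dependent terms of the round complexity. Every row also has the term $L\Delta\sigma^2/(n\epsilon^4)$. Graded vectors are defined in Sec. 3.2.

| Result | Coefficient of $L\Delta/\epsilon^2$ | Additive term | Scope |
|---|---|---|---|
| MG-Push-DIGing [1] | $\chi(1+\ln\kappa_\pi+\ln n)$ | – | every $W$ |
| Lower bound [1] | $\chi(1+\ln\kappa_\pi)$ | – | some $W$, geometric $\pi$ |
| Theorem 2, $\sigma=0$ | $\chi(1+H_\pi)$ | $\chi\ln(n\kappa_\pi)$ | every $W$ |
| Theorem 2, $\sigma>0$ | $\chi(1+H_\pi+\ln n)$ | $\chi\ln(n\kappa_\pi)$ | every $W$ |
| Theorem 1 (lower bound) | $\chi(1+H_\pi^*)$ | $\chi\ln(n\kappa_\pi/\chi)$ | some $W$, every graded $\pi$ |

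### 1.4 Related work

Near-optimal complexities for undirected networks were established in [3, 4]. On digraphs, Push-Sum [5] and Push-DIGing [6] are the basis of the method in [1]. Later work retains the extreme entries of $\pi$ as the measure of imbalance. Reference [7] proves the analogue of (2) for row-stochastic matrices, and [8] treats heavy-tailed noise in that setting. Both use at least order $\chi\ln(n\kappa_\pi)$ gossip rounds per step. The Push-Pull analysis of [9] uses sums of operator norms, which it bounds through $\chi(1+\ln\kappa_\pi)$, and the analysis of gradient-push in [10] uses $\min_i\pi_i$. We are not aware of an earlier complexity bound in terms of (3), or of a lower bound for a general prescribed $\pi$.

Several of our tools are borrowed. The hard functions come from [11, 12], in the split form of [13]. Our hard matrix is modeled on the time reversal of the matrix in [1], which is a version of the winning streak chain [14]. Normalized gradient tracking with multiple gossip rounds appears in [8], and our descent inequality for normalized steps follows [15]. The clipped update that we apply to query points has the form of the gradient estimator in Clip21 [16]. Estimating $\pi$ in a preliminary phase goes back at least to [17]. Finally, replacing a maximum by an average parallels the passage from maximal to average delay in asynchronous optimization [18, 19].

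### 1.5 Notations

Bold letters such as $\mathbf z\in\mathbb R^{n\times d}$ stack local vectors $z_1,\dots,z_n$ as rows. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, $e_j$ for a standard basis vector, and $[x]_j$ for a coordinate of $x$. Define

$$\|\mathbf z\|_\pi^2:=\sum_i\frac{\|z_i\|^2}{\pi_i},\qquad \|\mathbf z\|_{\rm av}:=\frac1n\sum_i\|z_i\|.$$

For $n\times n$ matrices acting on such variables, $\|\cdot\|_\pi$ is the induced operator norm. Let $E:=W-\pi\mathbf 1^\top$, so that $E^t=W^t-\pi\mathbf 1^\top$ for $t\ge1$. We often use

$$n\|\mathbf z\|_{\rm av}\le\|\mathbf z\|_\pi,\qquad \|E^t\mathbf z\|_\pi\le e^{-t/\chi}\|\mathbf z\|_\pi,\qquad \|A\mathbf z\|_{\rm av}\le\|\mathbf z\|_{\rm av},\tag{6}$$

where $A$ is any column-stochastic matrix. The first inequality is Cauchy–Schwarz. The symbols $O,\Omega,\Theta$ hide only universal constants.

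## 2 Finding a finer metric

**Assumption 1 (Mixing matrix).** The matrix $W$ is non-negative and column-stochastic, has an equilibrium vector $\pi$ with positive entries, and satisfies $\beta_\pi<1$.

Such a matrix is primitive, since $W^t\to\pi\mathbf 1^\top$.

### 2.1 Equilibrium divergence

Define the *depth* of node $i$ as

$$\ell_i:=\max\left\{0,\ \ln\frac1{n\pi_i}\right\}.$$

Converting from the $\pi$-norm to the Euclidean norm loses a factor $e^{\ell_i/2}$ at node $i$, and about $\chi\ell_i$ gossip rounds recover this loss. The quantity $\ln\kappa_\pi$ bounds the largest depth. The following metrics measure the typical depth.

**Definition 1 (Equilibrium divergence).** The equilibrium divergence of $W$ is the number $H_\pi$ in (3). With the nodes labeled so that $\pi_1\le\dots\le\pi_n$, its weak version is

$$H_\pi^*:=\max_{1\le k\le n}\frac kn\,\ell_k.$$

**Lemma 1.** Let $\bar\ell:=n^{-1}\sum_i\ell_i$. Then $0\le H_\pi\le\ln\kappa_\pi$ and

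$$H_\pi^*\le\bar\ell\le1+H_\pi\le(1+H_\pi^*)\big(2+\ln\min\{n,\,1+\ln\kappa_\pi\}\big).$$

### 2.2 Network influence on gossip

If all local inputs are bounded and the error is averaged over the nodes, each node contributes according to its own depth. Let $P(a)$ be the fraction of nodes with $\ell_i>a$.

**Lemma 2.** Under Assumption 1, if $\max_i\|z_i\|\le1$, then for all $t\ge1$,

$$\|E^t\mathbf z\|_{\rm av}\le\varphi(t):=2P(t/\chi)+e^{-t/(2\chi)}.$$

Moreover, $\sum_{s\ge1}\varphi(sR)\le1/2$ whenever $R\ge8\chi(1+H_\pi)$.

Thus blocks of $O(\chi(1+H_\pi))$ rounds keep the accumulated error small, even when $W^R$ is far from $\pi\mathbf 1^\top$ in the spectral norm. The bound on every row of $\mathbf z$ is essential to this estimate, and our algorithm is designed to enforce it.

### 2.3 The divergence can be much smaller than $\ln\kappa_\pi$

If $\pi\propto(e^{-n},1,\dots,1)$, then $\ln\kappa_\pi=n$ while $H_\pi\le1$. For a second example, take a digraph in which each node has equal in-degree and out-degree $d_i$, with the usual weights $1/(1+d_j)$. Then $\pi_i\propto1+d_i$. Hence $H_\pi\le\ln(1+\bar d)$, where $\bar d$ is the average degree, whereas $\kappa_\pi=(1+d_{\max})/(1+d_{\min})$.

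## 3 Lower bound for a prescribed equilibrium vector

### 3.1 Assumptions

**Function class.** After a translation, all nodes start at $0$. The dimension $d$ is arbitrary.

**Assumption 2 (Smoothness and initialization).** Each $\nabla f_i$ is $L$-Lipschitz, $f(0)-\inf f\le\Delta$, and
$$\zeta^2:=\frac1n\sum_i\|\nabla f_i(0)\|^2\le nL\Delta.$$

For $n\ge2$, the last condition is weaker than requiring $f_i(0)-\inf f_i\le\Delta$ for all $i$. Our upper bound uses it only to bound a logarithm.

**Gradient oracle class.**

**Assumption 3 (Gradient oracles).** The oracle of node $i$ is unbiased for $\nabla f_i$ and has variance at most $\sigma^2$. Samples are independent across nodes and calls.

**Algorithm class.** We use the linear-spanning class $\mathcal A_W$ of [1]. Each node holds a subspace of $\mathbb R^d$, initially $\{0\}$. In one round, a node may query its oracle at one point of its subspace and add the answer to the subspace. Node $i$ may then add any vectors held by nodes $j$ with $w_{ij}>0$. The output is any vector in the sum of all the subspaces. The algorithm may depend on $W$.

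Let $K^*(W,\epsilon)$ be the least number of rounds in which some algorithm in $\mathcal A_W$ finds an $\epsilon$-stationary point of every problem satisfying Assumptions 2 and 3.

### 3.2 Lower bound

**Definition 2 (Graded vector).** A positive probability vector with entries $\pi_1\le\dots\le\pi_n$ is *$\beta$-graded* if $\pi_{i+1}\le\beta^{-2}\pi_i$ for all $i<n$.

**Theorem 1.** There is a universal constant $c\in(0,1)$ with the following property. Let $\beta\in[1/2,1)$ and $n\ge16/(1-\beta)$, and let $\pi\in\mathbb R^n$ be $\beta$-graded. Then there is a matrix $W$ satisfying Assumption 1, with equilibrium vector $\pi$ and $\beta_\pi=\beta$, such that for all $\sigma\ge0$ and $\epsilon^2\le cL\Delta$,

$$K^*(W,\epsilon)=\Omega\left(\frac{L\Delta\sigma^2}{n\epsilon^4}+\chi(1+H_\pi^*)\frac{L\Delta}{\epsilon^2}+\chi\ln\frac{n\kappa_\pi}{\chi}\right).$$

**Comparison with the known lower bound.** The vectors used in [1] satisfy Definition 2 with equality for every $i$. For them, $1+H_\pi^*=\Theta(1+\ln\kappa_\pi)$, so Theorem 1 yields (2). The theorem also covers all profiles between these vectors and the uniform one.

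**The skewness is still paid once.** The last term holds even when $H_\pi=O(1)$. A single light node may hold the only nonzero initial gradient, and this gradient has to reach the rest of the network.

**A condition on $\pi$ is needed.** By the Cayley–Hamilton theorem, $\pi\mathbf 1^\top$ is a polynomial in $W$ of degree less than $n$. An algorithm that knows $W$ can therefore run exact gradient descent with $O(n)$ rounds per step. Since $H_\pi^*$ is unbounded for fixed $n$, the theorem cannot hold for all $\pi$.

## 4 Algorithms

### 4.1 MG-Push-DIGing revisited

With $M=W^R$, MG-Push-DIGing [1] iterates

$$\mathbf x^{(k+1)}=M(\mathbf x^{(k)}-\gamma\mathbf y^{(k)}),\quad v^{(k+1)}=Mv^{(k)},\quad \mathbf y^{(k+1)}=M(\mathbf y^{(k)}+\mathbf g^{(k+1)}-\mathbf g^{(k)}).\tag{7}$$

Here $g_i^{(k)}$ is the local gradient at $x_i^{(k)}/v_i^{(k)}$, $v^{(0)}=\mathbf 1$, and $\mathbf y^{(0)}=\mathbf g^{(0)}$. Accuracy is measured at $\bar x^{(k)}:=n^{-1}\sum_ix_i^{(k)}$. The next result shows that no stable choice of $R$ and $\gamma$ gives (5).

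**Proposition 3.** Let $n\ge8$, $\pi\propto(e^{-n},1,\dots,1)$, and $W=(I+\pi\mathbf 1^\top)/2$, so that $\beta_\pi=1/2$ and $H_\pi\le1$. Let $\sigma=0$, and let $\epsilon^2/(L\Delta)$ be at most a small universal constant. For every $R\ge1$ and $\gamma>0$, at least one of the following holds.

1. On a convex quadratic problem with $L$-smooth local functions, recursion (7) with $v^{(k)}$ fixed at its limit $n\pi$ has an exponentially growing solution.
2. On a problem satisfying Assumption 2, recursion (7) needs $\Omega(nL\Delta/\epsilon^2)$ rounds to reach $\|\nabla f(\bar x^{(k)})\|\le\epsilon$.

On the same network, the bound (5) is $O(L\Delta/\epsilon^2+n)$.

### 4.2 NC-Push-DIGing algorithm

We add a warm-up phase to (7) and make three changes.

- **Normalization.** Every local step has length at most $\gamma$. A light node with a poor gradient estimate then has only a bounded effect.
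- **Clipping.** Gradients are evaluated at a point $q_i$ that follows the Push-Sum estimate at bounded speed. This bounds every row of the true gradient increments, as Lemma 2 requires.
- **Averaging over heavy nodes.** Before normalization, the trackers of the heavy nodes are mixed once more. This averages out noise that has just arrived from light nodes.

Let $\operatorname{clip}_\lambda(a):=a\min\{1,\lambda/\|a\|\}$, with $\operatorname{clip}_\lambda(0)=0$. Let $V^{(k)}:=\operatorname{diag}(v^{(k)})$, and let $I_C$ be the diagonal indicator matrix of a set $C$.

> **Algorithm 1. NC-Push-DIGing: normalized and clipped Push-DIGing**
>
> **Input:** step size $\gamma$ and positive integers $R,T_0,N$. Write $M=W^R$. Throughout, $g_i^{(k)}$ is the mean of $R$ fresh stochastic gradients at $q_i^{(k)}$.
>
> **Warm-up:** Set $\mathbf x^{(0)}=\mathbf q^{(0)}=0$, $v^{(0)}=W^{T_0}\mathbf 1$, $\mathbf y^{(0)}=W^{T_0}\mathbf g^{(0)}$, and $C=\{i:v_i^{(0)}\ge1/2\}$.
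>
> **For** $k=0,\dots,N-1$:
>
> 1. Set $\mathbf z^{(k)}=MI_C\mathbf y^{(k)}$ and $u_i^{(k)}=z_i^{(k)}/\|z_i^{(k)}\|$, with $u_i^{(k)}=0$ if $z_i^{(k)}=0$.
> 2. Set $\mathbf x^{(k+1)}=M(\mathbf x^{(k)}-\gamma V^{(k)}\mathbf u^{(k)})$, $v^{(k+1)}=Mv^{(k)}$, and $w_i^{(k+1)}=x_i^{(k+1)}/v_i^{(k+1)}$.
> 3. Set $q_i^{(k+1)}=q_i^{(k)}+\operatorname{clip}_{4\gamma}(w_i^{(k+1)}-q_i^{(k)})$.
> 4. Set $\mathbf y^{(k+1)}=M(\mathbf y^{(k)}+\mathbf g^{(k+1)}-\mathbf g^{(k)})$.

The algorithm belongs to $\mathcal A_W$ and takes at most $T_0+(4N+1)R$ rounds. Each node stores $O(1)$ vectors and sends at most one vector and one scalar per round. Tuning requires only upper bounds on $n,\chi,H_\pi,\kappa_\pi$ and on the problem constants, apart from the value of $n$ in the batch size below.

**Theorem 2 (Convergence of NC-Push-DIGing).** Let Assumptions 1–3 hold and let $\Lambda$ be as in (5). If $R\ge8\chi\Lambda$, $T_0\ge\chi\ln(2\sqrt n\,\kappa_\pi)$, and $\gamma=\frac16\sqrt{\Delta/(LN)}$, then

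$$\left(\mathbb E\left[\Big(\frac1N\sum_{k=0}^{N-1}\|\nabla f(\bar x^{(k)})\|\Big)^2\right]\right)^{1/2}\le14\sqrt{\frac{L\Delta}N}+\frac{30\sigma}{\sqrt{nR}}+10\sqrt{\kappa_\pi}\,\zeta\,e^{-T_0/\chi}.\tag{8}$$

In particular, for $\epsilon^2\le L\Delta$, the choices

$$N=\left\lceil\frac{42^2L\Delta}{\epsilon^2}\right\rceil,\quad R=\left\lceil\max\left\{8\chi\Lambda,\frac{90^2\sigma^2}{n\epsilon^2}\right\}\right\rceil,\quad T_0=\left\lceil\chi\ln\frac{30\kappa_\pi\sqrt{nL\Delta}}\epsilon\right\rceil$$

make the right side of (8) at most $\epsilon$, and the number of rounds is bounded by (5).

**Accuracy criterion.** With these choices, a uniformly random iterate $\bar x^{(k)}$, $0\le k<N$, is $\epsilon$-stationary. Also $\mathbb E\min_k\|\nabla f(\bar x^{(k)})\|^2\le\epsilon^2$. Reference [1] bounds the average of the squared gradient norms, which is a somewhat stronger criterion. Theorem 1 applies to that criterion as well.

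**Tightness.** By Lemma 1, the upper bound is within a factor $O(\ln n)$ of the lower bound for every matrix given by Theorem 1. If $\sigma=0$ and $n\ge\chi^2$, the factor is also $O(1+\ln(1+\ln\kappa_\pi))$.

**Transient time.** Treating $L,\Delta$, and $\sigma>0$ as constants, the first term of (5) dominates after
$$O\big(n\chi^2(1+H_\pi+\ln n)^2+\chi\ln\kappa_\pi\big)$$
rounds. The corresponding bound for MG-Push-DIGing is $O(n\chi^2(1+\ln\kappa_\pi+\ln n)^2)$.

## 5 Examples

### 5.1 Networks with the same size, spectral gap, and skewness

Fix $\beta\in[1/2,1)$, $\chi=1/(1-\beta)$, $\kappa\ge e$, and $n\ge\max\{16\chi\ln^2\kappa,\chi^2\}$. For an integer $1\le k\le n/4$, let

$$\pi_i\propto\omega_i:=\min\big\{1,\ \kappa^{-1}\beta^{-2\max\{i-k,0\}}\big\}.$$

There are $k$ nodes of weight $1/\kappa$, followed by a geometric ramp and then by nodes of weight one. This vector is $\beta$-graded. Let $W_k$ be the matrix that Theorem 1 assigns to it.

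**Corollary 4.** Every $W_k$ has $\beta_\pi=\beta$, $\kappa_\pi=\kappa$, and $1+H_\pi=\Theta(1+\frac kn\ln\kappa)$. For $\sigma=0$ and $\epsilon^2\le cL\Delta$,

$$K^*(W_k,\epsilon)=\Theta\left(\chi(1+H_\pi)\frac{L\Delta}{\epsilon^2}+\chi\ln(n\kappa)\right).$$

*Proof.* At most $\frac12\chi\ln\kappa\le n/(32\ln\kappa)$ indices $i>k$ have $\omega_i<1$. So at least half of the weights equal one. This gives $\kappa_\pi=\kappa$ and $\omega_i\le n\pi_i\le2\omega_i$. Consequently,

$$H_\pi\le\frac kn\ln\kappa+\frac1{32},\qquad H_\pi^*\ge\frac kn\ln\frac\kappa2.$$

By Lemma 1, both $1+H_\pi$ and $1+H_\pi^*$ have order $1+\frac kn\ln\kappa$. Since $n/\chi\ge\sqrt n$, Theorems 1 and 2 match. ∎

As $k$ grows from $1$ to $\lfloor n/4\rfloor$, the optimal coefficient of $L\Delta/\epsilon^2$ grows from $\Theta(\chi)$ to $\Theta(\chi\ln\kappa)$, while $n$, $\beta_\pi$, and $\kappa_\pi$ stay fixed.

### 5.2 Other Rényi orders fail

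The Rényi divergences

$$H_\pi^{(\alpha)}:=\frac1{\alpha-1}\ln\Big(\frac1n\sum_i(n\pi_i)^{1-\alpha}\Big)$$

are non-decreasing in $\alpha$. They tend to $H_\pi$ as $\alpha\to1$ and to the largest depth as $\alpha\to\infty$. In the family above, fix $\beta=1/2$, take $n=\lceil32\ln^2\kappa\rceil$, and let $\kappa\to\infty$.

For $0<\alpha<1$, take $k=\lfloor n/4\rfloor$. Half of the nodes have $n\pi_i\ge1$, so $H_\pi^{(\alpha)}\le(\ln2)/(1-\alpha)$. The optimal coefficient is $\Theta(\ln\kappa)$, so (5) becomes false if $H_\pi$ is replaced by $H_\pi^{(\alpha)}$.

For $\alpha>1$, take $k=1$. Then $H_\pi^{(\alpha)}\ge\ln(\kappa/2)-(\ln n)/(\alpha-1)\to\infty$, while the optimal coefficient is $\Theta(1)$. Thus only the order $\alpha=1$ describes the complexity of the whole family.

## 6 Conclusion

For smooth non-convex optimization with a static column-stochastic matrix, the factor $\ln\kappa_\pi$ in the cost per step can be lowered to the relative entropy $H_\pi$, at the price of one warm-up phase. For graded equilibrium vectors in the range of Theorem 1, no linear-spanning algorithm can improve the resulting bound by more than a factor $O(\ln n)$ on the worst matrix with that equilibrium vector. We have not closed the gap between $H_\pi$ and $H_\pi^*$, and we have not determined the complexity for vectors that are not graded.

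## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Jensen's inequality gives $H_\pi\ge0$. Since $n\pi_i\ge1/\kappa_\pi$, we have $H_\pi\le\bar\ell\le\ln\kappa_\pi$. Using $\ln t\le t$,

$$\bar\ell=H_\pi+\frac1n\sum_i\max\{0,\ln(n\pi_i)\}\le H_\pi+1.$$

Sort the nodes as in Definition 1. The depths are then non-increasing, so $k\ell_k/n\le\bar\ell$ for all $k$. Hence $H_\pi^*\le\bar\ell$.

Next, $\ell_k\le nH_\pi^*/k$ gives $\bar\ell\le H_\pi^*(1+\ln n)$. With $A=1+H_\pi^*$ and $B=1+\ln\kappa_\pi\ge A$, it also gives

$$\bar\ell\le\int_0^1\min\{B,A/t\}\,dt=A\Big(1+\ln\frac BA\Big)\le A(1+\ln B).$$

Since $1+H_\pi\le1+\bar\ell$, the last claim follows. ∎

*Proof of Lemma 2.* Write $\mathbf z=\mathbf z'+\mathbf z''$, where $\mathbf z'$ keeps the rows with $\ell_i>t/\chi$. The matrix $E^t$ is a difference of two column-stochastic matrices, so $\|E^t\mathbf z'\|_{\rm av}\le2P(t/\chi)$.

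The remaining rows satisfy $1/\pi_i\le ne^{t/\chi}$, so $\|\mathbf z''\|_\pi\le ne^{t/(2\chi)}$. By (6), $\|E^t\mathbf z''\|_{\rm av}\le e^{-t/(2\chi)}$. This proves the first claim.

Let $r=R/\chi\ge8(1+H_\pi)$. At most $\ell_i/r$ integers $s\ge1$ satisfy $sr<\ell_i$. Therefore $\sum_{s\ge1}P(sr)\le\bar\ell/r\le1/8$, and

$$\sum_{s\ge1}\varphi(sR)\le\frac14+\frac1{e^4-1}\le\frac12.\qquad∎$$

## Appendix B. Proof of Theorem 1

We first construct a matrix for an arbitrary equilibrium vector. Below, $|I|$ is the length of an interval and $\rho I=\{\rho x:x\in I\}$.

**Lemma 5.** Let $n\ge2$, let $\pi$ be a positive probability vector, and let $\rho=\beta^2\in(0,1)$. Partition $(0,1]$ into intervals $I_i$ of lengths $\pi_i$, in any order. There is a matrix $W$ satisfying Assumption 1, with equilibrium vector $\pi$ and $\beta_\pi=\beta$, such that

$$w_{ij}>0\quad\Longrightarrow\quad\rho\inf I_i<\sup I_j.\tag{9}$$

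*Proof.* Define

$$w^\circ_{ij}:=\frac{|\rho I_i\cap I_j|+\pi_i\,|I_j\cap(\rho,1]|}{\pi_j}.$$

The intervals $\rho I_i$ partition $(0,\rho]$, so every column of $W^\circ$ sums to one. Positivity of either term in the numerator implies the conclusion of (9).

For $z\in\mathbb R^n$, let $\phi$ be the function equal to $z_j/\pi_j$ on $I_j$. Then $\int_0^1\phi^2=\|z\|_\pi^2$ and

$$[W^\circ z]_i=\int_{I_i}\psi,\qquad\psi(x):=\rho\,\phi(\rho x)+\int_\rho^1\phi.$$

For $z=\pi$ we get $\psi\equiv1$, so $W^\circ\pi=\pi$. If $\mathbf 1^\top z=0$, then $\int_\rho^1\phi=-\int_0^1\rho\phi(\rho x)\,dx$. In that case $\psi$ is the function $\rho\phi(\rho\,\cdot)$ minus its mean. By Cauchy–Schwarz on each interval,

$$\|W^\circ z\|_\pi^2\le\int_0^1\psi^2\le\rho^2\int_0^1\phi(\rho x)^2\,dx\le\rho\|z\|_\pi^2.$$

Now $W^\circ-\pi\mathbf 1^\top=W^\circ(I-\pi\mathbf 1^\top)$, and $I-\pi\mathbf 1^\top$ is the orthogonal projection onto zero-sum vectors for the $\pi$-norm. Thus $\|W^\circ-\pi\mathbf 1^\top\|_\pi\le\beta$.

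Finally, put $W=(1-\tau)W^\circ+\tau I$. This preserves $\pi$ and (9). The norm $\|W-\pi\mathbf 1^\top\|_\pi$ is continuous in $\tau$ and equals $1$ at $\tau=1$. So it equals $\beta$ for some $\tau\in[0,1)$. ∎

We use two known results. Let $\operatorname{prog}(x)$ be the largest index of a nonzero coordinate of $x$, with $\operatorname{prog}(0)=0$.

**Lemma 6** ([12, Lemma 2] and [13, Lemma 4], as used in [1]). There is a universal constant $L_0$ such that, for each $d\ge1$, there are $L_0$-smooth functions $h_1,h_2:\mathbb R^d\to\mathbb R$ with the following properties, where $h=(h_1+h_2)/2$.

1. We have $h(0)-\inf h\le12d$, and $\|\nabla h(x)\|\ge1$ whenever $[x]_d=0$.
2. For $j=1,2$, we have $\operatorname{prog}(\nabla h_j(x))\le\operatorname{prog}(x)+1$.
3. If $\operatorname{prog}(x)$ is odd, then $\operatorname{prog}(\nabla h_1(x))\le\operatorname{prog}(x)$. If it is even, the same inequality holds for $h_2$.

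**Lemma 7** ([12, Theorem 1]). Suppose $\epsilon^2/(L\Delta)$ is at most a small universal constant. Consider algorithms whose queries are supported on coordinates that appeared in earlier oracle answers. Over $L$-smooth functions with initial gap at most $\Delta$ and unbiased oracles of variance at most $\sigma^2$, they need $\Omega(L\Delta\sigma^2/\epsilon^4)$ queries in the worst case to reach an $\epsilon$-stationary point.

We now prove Theorem 1 in five steps. Sort the nodes so that $\pi_1\le\dots\le\pi_n$. Since $\beta\ge1/2$, we have $\chi\ge2$ and $\ln(1/\beta)\le2/\chi$.

**(Step 1.) The network.** Call the nodes $n,n-2,n-4,\dots$ *chain nodes*, and let $T$ be the set of the other $\lfloor n/2\rfloor$ nodes. Let $\mu_1\le\dots\le\mu_m$ be the weights of the chain nodes, and put $s_j=\mu_1+\dots+\mu_j$. Then $\mu_{j+1}\le\beta^{-4}\mu_j$. Pairing each $i\in T$ with the chain node $i+1$ shows that $s_m\ge1/2$.

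Give the $j$-th chain node the interval $(s_{j-1},s_j]$, and divide $(s_m,1]$ among the nodes of $T$. Let $W$ be the matrix from Lemma 5.

For an integer $a\in[\chi,n/8]$, let $S_a$ consist of the $a$ lightest chain nodes. Let $D_a$ be the length of a shortest directed path from $S_a$ to $T$. For $j>a$ we have $\mu_1\le s_{j-1}/\chi$, and so

$$s_j\le\mu_1+\beta^{-4}s_{j-1}\le(1-\beta+\beta^{-4})s_{j-1}\le\beta^{-5}s_{j-1}.$$

Every interior node of a shortest path is a chain node of index $j>a$. By (9) and the last display, each move to an interior node multiplies the right endpoint of the current interval by at most $\beta^{-7}$. The first right endpoint is at most $s_a$. The final left endpoint is at least $1/2$, and by (9) it is at most $\beta^{-2}$ times the preceding right endpoint. Hence $1/2\le\beta^{-7D_a}s_a$.

The set $S_a$ lies among the $2a$ lightest nodes, so

$$s_a\le\min\{2a/n,\ 2a\pi_{2a}\}=\frac{2a}ne^{-\ell_{2a}}.$$

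Combining these estimates gives

$$D_a\ge\frac\chi{14}\ln\frac1{2s_a}\ge\frac\chi{14}\Big(\ln\frac n{4a}+\ell_{2a}\Big).\tag{10}$$

Now take $a_0=\lceil\chi\rceil\le3\chi/2$. Because $\pi$ is graded,

$$s_{a_0}\le a_0\beta^{-4a_0}\pi_1\le e^{12}a_0\pi_1,\qquad 1\ge a_0\beta^{2a_0}\pi_n\ge e^{-6}a_0\pi_n.$$

So $s_{a_0}\le e^{18}/\kappa_\pi$. The number $X=\ln(1/(2s_{a_0}))$ therefore satisfies both $X\ge\ln\kappa_\pi-19$ and $X\ge\ln(n/(6\chi))\ge\ln(8/3)$. It follows that $\ln(n\kappa_\pi/\chi)\le2X+21\le24X$. By (10),

$$D_{a_0}\ge\frac\chi{336}\ln\frac{n\kappa_\pi}\chi.\tag{11}$$

**(Step 2.) The additive term.** Use exact gradients and $d=2$. Give one node of $S_{a_0}$ the function $-3n\epsilon[x]_1$. Give every node of $T$ the function $\frac L3Q(x)$, where

$$Q(x)=[x]_1^2-[x]_1[x]_2+[x]_2^2.$$

All other functions are zero. Each local function is $L$-smooth, and $f=\mu Q-3\epsilon[x]_1$ with $\mu=L|T|/(3n)\ge L/9$. Furthermore,

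$$f(0)-\inf f=\frac{3\epsilon^2}\mu\le\frac{27\epsilon^2}L,\qquad\zeta^2=9n\epsilon^2.$$

So Assumption 2 holds when $c\le1/27$.

Only the chosen node has a nonzero gradient at $0$. During the first $D_{a_0}$ rounds, the nodes of $T$ can therefore query only the point $0$. All vectors held in the network then have $[x]_2=0$. At such a point, with $t=\mu[x]_1$,

$$\|\nabla f(x)\|^2=(2t-3\epsilon)^2+t^2\ge\frac95\epsilon^2.$$

Hence $K^*(W,\epsilon)\ge D_{a_0}$, and (11) gives the third term of the theorem.

**(Step 3.) Repeated crossings.** Fix an integer $a\in[\chi,n/8]$ and a set $T'\subseteq T$ of size $a$. Put

$$p=\frac an,\qquad\lambda=\frac{L_0\epsilon}{pL},\qquad d=\left\lfloor\frac{pL\Delta}{24L_0\epsilon^2}\right\rfloor.$$

We claim that

$$K^*(W,\epsilon)\ge\frac{d+1}5D_a\ge\frac{pD_a}{120L_0}\cdot\frac{L\Delta}{\epsilon^2}.\tag{12}$$

If $d\le2$, this follows from Step 2, since $S_{a_0}\subseteq S_a$ implies $D_{a_0}\ge D_a$.

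Suppose $d\ge3$, and use exact gradients. Assign $L\lambda^2h_1(x/\lambda)/L_0$ to the nodes of $T'$, assign $L\lambda^2h_2(x/\lambda)/L_0$ to the nodes of $S_a$, and assign zero elsewhere. Then

$$f(x)=\frac{2pL\lambda^2}{L_0}h(x/\lambda).$$

By Lemma 6, the local functions are $L$-smooth, $f(0)-\inf f\le\Delta$, and $\|\nabla f(x)\|\ge2\epsilon$ whenever $[x]_d=0$. Since $\nabla h_2(0)=0$ and $a\ge2$, we also have $\zeta^2=\|\nabla f(0)\|^2/p\le2L\Delta/p\le nL\Delta$.

Only nodes of $S_a$ can raise $\operatorname{prog}$ from $2j-1$ to $2j$, and only nodes of $T'$ can raise it from $2j$ to $2j+1$. For each $j\ge1$, at least $D_a$ rounds thus separate the first appearances of coordinates $2j$ and $2j+1$. Reaching coordinate $d$ takes at least $\lfloor(d-1)/2\rfloor D_a\ge(d+1)D_a/5$ rounds. This proves (12).

**(Step 4.) The choice of $a$.** By (10) and (12), it remains to find an integer $a\in[\chi,n/8]$ with

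$$\frac an(\ln2+\ell_{2a})=\Omega(1+H_\pi^*).$$

The choice $a_1=\lfloor n/8\rfloor\ge n/16\ge\chi$ makes the left side at least $(\ln2)/16$. This suffices if $H_\pi^*\le12$.

Otherwise, let $k$ attain the maximum in Definition 1. Since $\pi$ is graded, $\ell_k\le\ln\kappa_\pi\le4n/\chi$. So $H_\pi^*>12$ forces $k>3\chi\ge2a_0$. The integer $a=\min\{\lfloor k/2\rfloor,a_1\}$ then lies in $[\chi,n/8]$. It satisfies $a\ge k/16$ and $\ell_{2a}\ge\ell_k$, so the left side is at least $H_\pi^*/16$. This gives the second term of the theorem.

**(Step 5.) The noise term.** Give all nodes the same function and oracle distribution, so that $\zeta^2\le2L\Delta\le nL\Delta$. An algorithm in $\mathcal A_W$ that runs for $K$ rounds can be simulated by an algorithm of the type in Lemma 7. The simulation uses at most $nK+1$ queries, counting the output as a query. Since $K\ge1$ by Step 2, we get $K^*(W,\epsilon)=\Omega(L\Delta\sigma^2/(n\epsilon^4))$.

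The three lower bounds hold for the same $W$, and their maximum is at least one third of their sum. ∎

## Appendix C. Convergence of NC-Push-DIGing

We work under the hypotheses of Theorem 2. Put

$$r:=R/\chi\ge8\Lambda,\qquad\theta:=e^{-r/2}\le e^{-4},\qquad G^{(k)}:=\nabla f(\bar x^{(k)}).$$

Since $\mathbf 1^\top v^{(k)}=n$, the average iterate satisfies

$$\bar x^{(k+1)}=\bar x^{(k)}-\gamma\hat u^{(k)},\qquad\hat u^{(k)}:=\frac1n\sum_iv_i^{(k)}u_i^{(k)},\qquad\|\hat u^{(k)}\|\le1.\tag{13}$$

**Lemma 8 (Weights).** For all $i$ and $k$, we have $\frac12n\pi_i\le v_i^{(k)}\le\frac32n\pi_i$. Moreover, $n\pi_i\ge1/3$ for $i\in C$, and $\pi_C:=\sum_{i\in C}\pi_i\ge1/3$.

*Proof.* We have $v^{(k)}-n\pi=E^{T_0+kR}\mathbf 1$ and $1/\pi_i\le n\kappa_\pi$. Hence

$$\frac{|v_i^{(k)}-n\pi_i|}{n\pi_i}\le\frac{e^{-T_0/\chi}\|\mathbf 1\|_\pi}{n\sqrt{\pi_i}}\le e^{-T_0/\chi}\sqrt n\,\kappa_\pi\le\frac12.$$

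The other claims follow from $n\pi_i\ge\frac23v_i^{(0)}$ and $\sum_{i\in C}v_i^{(0)}\ge n/2$. ∎

The next lemma shows that the query points stay close to $\bar x^{(k)}$ on average, although individual light nodes may lag far behind.

**Lemma 9 (Consensus).** For every $k$ and every realization of the noise,

$$\frac1n\sum_i\|q_i^{(k)}-\bar x^{(k)}\|\le2\gamma.$$

*Proof.* Let $\mathbf p^{(k)}$ have rows $v_i^{(k)}(u_i^{(k)}-\hat u^{(k)})$. These rows sum to zero. Induction using (13) gives

$$\mathbf x^{(k)}-v^{(k)}(\bar x^{(k)})^\top=-\gamma\sum_{s=1}^kM^s\mathbf p^{(k-s)}.$$

Let $a_i^{(k,s)}$ be the norm of row $i$ of $M^s\mathbf p^{(k-s)}$ divided by $v_i^{(k)}$, and set $a_i^{(k,s)}=0$ for $s>k$. Then

$$b_i^{(k)}:=\|w_i^{(k)}-\bar x^{(k)}\|\le\gamma\sum_{s\ge1}a_i^{(k,s)}.\tag{14}$$

Since $\|p_j^{(k-s)}\|\le2v_j^{(k-s)}$ and $M^sv^{(k-s)}=v^{(k)}$, we have $a_i^{(k,s)}\le2$. By Lemma 8, for every $l$,

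$$\|\mathbf p^{(l)}\|_\pi^2\le\frac{3n}2\sum_iv_i^{(l)}\|u_i^{(l)}-\hat u^{(l)}\|^2\le\frac{3n^2}2.$$

Because $M^s\mathbf p^{(l)}=E^{sR}\mathbf p^{(l)}$, Lemma 8 and (6) yield $\sum_i\pi_i(a_i^{(k,s)})^2\le6e^{-2sr}$. Nodes with $\ell_i\le sr$ satisfy $1/n\le e^{sr}\pi_i$. By Cauchy–Schwarz,

$$\frac1n\sum_{i:\ \ell_i\le sr}a_i^{(k,s)}\le\sqrt6\,\theta^s.\tag{15}$$

Next let $\delta_i^{(k)}:=\|q_i^{(k)}-\bar x^{(k)}\|$. We claim that

$$\delta_i^{(k+1)}\le\max\{3b_i^{(k+1)},\ \delta_i^{(k)}-\gamma\}.\tag{16}$$

Write $b=b_i^{(k+1)}$ and $\delta'=\|q_i^{(k)}-\bar x^{(k+1)}\|\le\delta_i^{(k)}+\gamma$. The clipped update has the form $q_i^{(k+1)}=(1-\tau)q_i^{(k)}+\tau w_i^{(k+1)}$ with $\tau\in(0,1]$. Thus $\delta_i^{(k+1)}\le(1-\tau)\delta'+\tau b$, which is at most $3b$ if $\tau=1$ or $\delta'\le3b$. In the remaining case, $\tau\ge4\gamma/(\delta'+b)$ and

$$\delta_i^{(k+1)}\le\delta'-4\gamma\frac{\delta'-b}{\delta'+b}\le\delta'-2\gamma\le\delta_i^{(k)}-\gamma.$$

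This proves (16). Since $\delta_i^{(0)}=0$, iterating it gives, for $k\ge1$,

$$\delta_i^{(k)}\le\max_{0\le m<k}\big(3b_i^{(k-m)}-m\gamma\big).$$

Substitute (14) and use $a_i^{(k-m,s)}\le2$. The terms with $s\le m/6$ contribute at most $m\gamma$ to $3b_i^{(k-m)}$. The terms with $sr<\ell_i$ contribute at most $6\gamma\ell_i/r$. Bounding the maximum over $m$ of the other terms by their sum,

$$\frac{\delta_i^{(k)}}\gamma\le\frac{6\ell_i}r+3\sum_{m=0}^{k-1}\ \sum_{s>m/6,\ sr\ge\ell_i}a_i^{(k-m,s)}.$$

Each $s$ occurs for at most $6s$ values of $m$. Averaging over $i$ and applying (15) and Lemma 1,

$$\frac1{n\gamma}\sum_i\delta_i^{(k)}\le\frac{6\bar\ell}r+18\sqrt6\sum_{s\ge1}s\theta^s\le\frac34+\frac{18\sqrt6\,\theta}{(1-\theta)^2}\le2.\qquad∎$$

Write $\mathbf g^{(k)}=\mathbf h^{(k)}+\boldsymbol\varepsilon^{(k)}$, where $h_i^{(k)}=\nabla f_i(q_i^{(k)})$. Unrolling the tracker gives

$$\mathbf y^{(k)}=W^{T_0}M^k\mathbf g^{(0)}+\sum_{s=1}^kM^s(\mathbf g^{(k-s+1)}-\mathbf g^{(k-s)}).\tag{17}$$

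Let $\mathbf y_h^{(k)}$ and $\mathbf y_\varepsilon^{(k)}$ denote this expression with $\mathbf g$ replaced by $\mathbf h$ and by $\boldsymbol\varepsilon$, respectively. Define

$$\nu^{(k)}:=\|MI_C\mathbf y_\varepsilon^{(k)}\|_{\rm av},\qquad\eta:=\sqrt{\kappa_\pi}\,\zeta\,e^{-T_0/\chi}.$$

**Lemma 10 (Tracking).** For every $k$,

$$\|\mathbf z^{(k)}-n\pi_C\,\pi(G^{(k)})^\top\|_{\rm av}\le\eta+4\gamma L+\theta^2\|G^{(k)}\|+\nu^{(k)}.$$

*Proof.* By (17),

$$\mathbf y_h^{(k)}-\pi\mathbf 1^\top\mathbf h^{(k)}=E^{T_0+kR}\mathbf h^{(0)}+\sum_{s=1}^kE^{sR}(\mathbf h^{(k-s+1)}-\mathbf h^{(k-s)}).$$

We bound the right side in $\|\cdot\|_{\rm av}$. Since $\|\mathbf h^{(0)}\|_\pi\le n\sqrt{\kappa_\pi}\,\zeta$, the first term is at most $\eta$ by (6). Clipping and smoothness bound every row of every increment by $4\gamma L$. By Lemma 2, the sum is therefore at most $2\gamma L$.

Lemma 9 and smoothness give $\|n^{-1}\sum_ih_i^{(k)}-G^{(k)}\|\le2\gamma L$. Therefore

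$$\|\mathbf y_h^{(k)}-n\pi(G^{(k)})^\top\|_{\rm av}\le\eta+4\gamma L.$$

Multiplication by $MI_C$ does not increase $\|\cdot\|_{\rm av}$. Finally,

$$\|MI_C\pi-\pi_C\,\pi\|_1=\|E^RI_C\pi\|_1\le e^{-r}\|I_C\pi\|_\pi\le\theta^2.$$

The triangle inequality completes the proof. ∎

**Lemma 11 (Noise).** For every $k$, we have $\mathbb E[(\nu^{(k)})^2]\le9\sigma^2/(nR)$.

*Proof.* We may assume $\sigma>0$, so that $r\ge8(1+H_\pi+\ln n)$. By (17), $\mathbf y_\varepsilon^{(k)}=\sum_{l=0}^kB_l\boldsymbol\varepsilon^{(l)}$ with deterministic matrices $B_l$. For $k=0$ we have $B_0=W^{T_0}$. For $k\ge1$,

$$B_k=M,\qquad B_l=(M-I)E^{(k-l)R}\quad(0<l<k),\qquad B_0=(W^{T_0}-I)E^{kR}.$$

Each $B_l$ is a column-stochastic matrix or a difference of two such matrices, so $\|B_le_j\|_1\le2$. It follows that

$$\sum_l\|B_le_j\|_1^2\le2\sum_l\|B_le_j\|_1\le2+4\sum_{s\ge1}\|E^{sR}e_j\|_1.$$

We have $\|E^{sR}e_j\|_1\le\min\{2,e^{-sr}/\sqrt{\pi_j}\}$, which is at most $\theta^s$ once $sr\ge\ln(1/\pi_j)$. The average of $\ln(1/\pi_j)$ over $j$ equals $H_\pi+\ln n\le r/8$. Hence

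$$\sum_{j,l}\|B_le_j\|_1^2\le n\Big(2+4\Big(\frac14+\frac\theta{1-\theta}\Big)\Big)\le4n.$$

For $i\in C$, Lemma 8 gives $\|Me_i\|_\pi\le1+e^{-r}\sqrt{3n}\le3/2$. Thus $\|MI_Cb\|_\pi\le\frac32\|b\|_1$ for every $b\in\mathbb R^n$.

The set $C$ is deterministic. By Assumption 3, the vectors $\varepsilon_j^{(l)}$ are pairwise orthogonal in mean square and have second moments at most $\sigma^2/R$. Using (6),

$$\mathbb E[(\nu^{(k)})^2]\le\frac1{n^2}\mathbb E\|MI_C\mathbf y_\varepsilon^{(k)}\|_\pi^2\le\frac{\sigma^2}{n^2R}\sum_{j,l}\|MI_CB_le_j\|_\pi^2\le\frac{9\sigma^2}{nR}.\qquad∎$$

*Proof of Theorem 2.* Let $a,G\in\mathbb R^d$ and $u=a/\|a\|$, with $u=0$ if $a=0$. Then

$$\langle G,u\rangle\ge\|a\|-\|a-G\|\ge\|G\|-2\|a-G\|.$$

Apply this with $a=z_i^{(k)}/(n\pi_C\pi_i)$ and average with weights $v_i^{(k)}/n$. By Lemma 8, $v_i^{(k)}/(n\pi_C\pi_i)\le9/2$. Lemma 10 and $9\theta^2\le1/10$ then give

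$$\langle G^{(k)},\hat u^{(k)}\rangle\ge\frac9{10}\|G^{(k)}\|-9\eta-36\gamma L-9\nu^{(k)}.$$

By smoothness and (13),

$$f(\bar x^{(k+1)})\le f(\bar x^{(k)})-\gamma\langle G^{(k)},\hat u^{(k)}\rangle+\frac{L\gamma^2}2.$$

Summing over $k$ yields, for every realization,

$$\frac1N\sum_{k=0}^{N-1}\|G^{(k)}\|\le\frac{10}9\Big(\frac\Delta{\gamma N}+\frac{73}2\gamma L\Big)+10\eta+\frac{10}N\sum_{k=0}^{N-1}\nu^{(k)}.$$

For the stated $\gamma$, the first term is at most $14\sqrt{L\Delta/N}$. Minkowski's inequality and Lemma 11 give (8).

The stated choices of $N,R,T_0$ satisfy the hypotheses and make each term of (8) at most $\epsilon/3$. Since $\ln(L\Delta/\epsilon^2)\le L\Delta/\epsilon^2$, the total $T_0+(4N+1)R$ is bounded by (5). ∎

## Appendix D. Proof of Proposition 3

We have $e^{-n}\le n\pi_1\le2e^{-n}$ and $n\pi_i\ge1$ for $i>1$, so $H_\pi\le1$. There are three cases.

**Case 1: $R\ge n/4$.** Give every node the function $L\lambda^2h(x/\lambda)/L_0$ from Lemma 6, with $\lambda=2L_0\epsilon/L$ and $d=\lfloor L\Delta/(48L_0\epsilon^2)\rfloor$. Assumption 2 holds, and $\|\nabla f(x)\|\ge2\epsilon$ whenever $[x]_d=0$. Each iteration of (7) takes at least $R$ rounds and reveals at most one coordinate. So alternative 2 holds.

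**Case 2: $\gamma L\le8e^{-n/2}$.** Let $d=1$, and give every node the same convex function. Its derivative equals $-2\epsilon$ for $x\le\Delta/(4\epsilon)$, then rises with slope $L$ to zero, and stays at zero. The initial gap is $\Delta/2+2\epsilon^2/L\le\Delta$.

Recursion (7) preserves $\mathbf 1^\top\mathbf y^{(k)}=\mathbf 1^\top\mathbf g^{(k)}$, so $\bar x^{(k)}$ moves by at most $2\gamma\epsilon$ per iteration. Since $\gamma L\le16/n$, at least

$$\frac\Delta{8\gamma\epsilon^2}\ge\frac{nL\Delta}{128\epsilon^2}$$

iterations are needed. So alternative 2 holds.

**Case 3: $R<n/4$ and $\gamma L>8e^{-n/2}$.** Put $b=2^{-R}$. Then $b^2\ge e^{-n/2}$, so $\gamma Lb^2>4n\pi_1$. Take $f_1(x)=Lx^2/2$ and $f_i=0$ for $i>1$, and fix $v^{(k)}=n\pi$.

For a real number $z<-1$, the sequences

$$\mathbf g^{(k)}=z^ke_1,\quad\mathbf y^{(k)}=z^k(z-1)M(zI-M)^{-1}e_1,\quad\mathbf x^{(k)}=\gamma z^k(1-z)M^2(zI-M)^{-2}e_1$$

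satisfy the linear updates in (7) and the identity $\mathbf 1^\top\mathbf y^{(k)}=\mathbf 1^\top\mathbf g^{(k)}$. They form a solution if $g_1^{(k)}=Lx_1^{(k)}/(n\pi_1)$. Since $M=\pi\mathbf 1^\top+b(I-\pi\mathbf 1^\top)$, this condition reads

$$1=\frac{\gamma L(1-z)}{n\pi_1}\left(\frac{\pi_1}{(1-z)^2}+\frac{b^2(1-\pi_1)}{(z-b)^2}\right).$$

At $z=-1$, the right side is at least $\gamma Lb^2/(4n\pi_1)>1$. It is continuous on $(-\infty,-1]$ and tends to zero as $z\to-\infty$. So the equation has a root $z<-1$, and alternative 1 holds. ∎
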